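\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{The Price of Not Knowing the Discount Function\\ in Extended TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Ext-TSP} we order the vertices of an edge-weighted graph, and an edge whose endpoints are $i$ positions apart earns $f(i)$ times its weight. The discount function $f$ is non-increasing and vanishes beyond a window $k$. The $(k+1)$-approximation of Mestre, Pupyrev and Umboh is \emph{oblivious}: its output does not depend on $f$. We determine how far an oblivious guarantee can be improved when running time is unrestricted.

For windows up to $K$, the best ratio on general graphs is $\Theta(\log K)$, with or without randomization. On weighted trees, the best ratio that a single ordering can guarantee is unbounded, and its order is $\Theta(\log\log K/\log\log\log K)$. The same bound is tight for every proper minor-closed class that contains all trees of depth two. Every other proper minor-closed class admits a constant ratio. The lower bounds use no complexity assumption.
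\end{abstract}

\section{Introduction}

A binary optimizer arranges the basic blocks of a program so that frequently taken jumps are short. Newell and Pupyrev~\cite{NP} modeled this task as the Extended TSP (\textsc{Ext-TSP}) problem. Blocks are vertices, jumps are edges weighted by their frequency, and a jump of length $i$ is credited with a fraction $f(i)$ of its weight. The function $f$ describes the instruction cache, and it is zero beyond some window $k$.

Mestre, Pupyrev and Umboh~\cite{MPU} gave two kinds of algorithms for the problem. Their greedy $2k$-approximation and their cycle cover $(k+1)$-approximation never read $f$, so one output has the stated guarantee for all discount functions at once. Their stronger algorithms are tailored to a given $f$. These are an exact algorithm for trees, approximation schemes for planar and bounded-treewidth graphs, and a $(2+\epsilon)$-approximation for general graphs, all polynomial for fixed $k$.

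The first kind of guarantee is attractive because $f$ is only an empirical proxy for the hardware. Moreover, one binary meets several levels of memory and many machines. This raises a question: how close can one ordering come to the optimum for every $f$? We answer it up to constant factors, for general graphs and for every minor-closed class.

\subsection{Our results}

The \emph{price of obliviousness} of a graph class is the least $r$ such that every weighted graph in the class has one ordering that is $r$-approximate for all discount functions with window at most $K$. For a minor-closed class we show that, as $K\to\infty$, the price is
\[
\begin{cases}
\Theta(\log K) & \text{for the class of all graphs,}\\[3pt]
\Theta\!\left(\dfrac{\log\log K}{\log\log\log K}\right) & \text{for any other class containing all trees of depth two,}\\[8pt]
O(1) & \text{otherwise.}
\end{cases}
\]
The constants depend on the class. The middle case includes forests, planar graphs and graphs of treewidth at most $t$, for each $t\ge1$. Thus no deterministic oblivious algorithm comes within a constant factor of the exact algorithm and the approximation schemes of~\cite{MPU}. Both lower bounds survive if $f$ is known to be the linear discount that~\cite{MPU} attributes to practice, with only its window unknown.

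Randomization saves at most a constant factor on general graphs. On trees it lowers the best ratio, taken over all windows, to exactly $2$.

We also settle the case of general graphs with no bound on the window. For a non-decreasing $\rho\ge1$, a ratio of $O(\rho(k))$ can be guaranteed for all windows $k$ simultaneously if and only if $\sum_i 1/\rho(2^i)$ converges. For example, $\log k\,(\log\log k)^{1+\epsilon}$ is attainable and $\log k\log\log k$ is not.

Our upper bounds show that the lower bounds are tight. They are existence statements, and we do not claim that the orderings can be found in time polynomial in $K$.

\subsection{Related work}

The best previous bound that we know on the price of obliviousness is the $K+1$ implied by~\cite{MPU}. We know of no earlier lower bound. The hardness results of~\cite{MPU} concern computation for a given $f$.

The question is in the spirit of the cache-oblivious model of Frigo et al.~\cite{FLPR}. The closest work there is by Alstrup et al.~\cite{ABD}, who lay out a tree so as to minimize the expected number of blocks on a root-to-leaf path. For that objective, one layout is within a constant factor of optimal for all block sizes. We show that the analogous statement fails for \textsc{Ext-TSP}. Separations between cache-aware and cache-oblivious algorithms are known for sorting and permuting~\cite{BF} and for searching~\cite{BBF}.

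Simultaneous approximation has also been studied for matchings~\cite{HR}, network design with concave costs~\cite{GE}, and incremental maximization~\cite{BDG}. We borrow three standard ideas from these lines of work: writing each objective as a combination of basic ones, keeping only the scales at which the optimum doubles, and concatenating solutions of geometrically growing size. Cutting an ordering into short clusters is taken from~\cite{MPU}.

\section{Problem definition and lower bounds}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, at least one edge, and positive edge weights $w$. A \emph{layout} is a bijection $\pi:V\to\{1,\dots,n\}$. The \emph{length} of an edge $uv$ is $|\pi(u)-\pi(v)|$. A \emph{discount function with window at most $k$} is a non-increasing $f$ with $f(1)=1$ and $f(i)=0$ for $i>k$. We write
\[
\val_f(\pi)=\sum_{uv\in E} f(|\pi(u)-\pi(v)|)\,w(uv),\qquad \opt_f=\max_\pi\val_f(\pi).
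\]
The \emph{ratio} of $\pi$ for $f$ is $\opt_f/\val_f(\pi)$. For a random layout we use the expected value in the denominator. Logarithms are to base two.

Let $\val_k(\pi)$ be the weight of the edges of length at most $k$, and let $\opt_k$ be its maximum. This is the objective for the threshold function with window $k$. For every $f$,
\[
\val_f(\pi)=\sum_k \big(f(k)-f(k+1)\big)\val_k(\pi),
\]
and the coefficients are non-negative. So a layout has ratio at most $r$ for all $f$ with window at most $K$ if and only if $\val_k(\pi)\ge\opt_k/r$ for all $k\le K$. From now on we work with thresholds.

\subsection{General graphs}

The first instance superimposes one partition into cliques for each scale. The partitions overlap so little that, on average, a vertex can be useful at only a constant number of scales.

\begin{theorem}\label{thm:general-lower}
For every $K=2^L$ with $L\ge1$, there is a weighted graph on $64K^6$ vertices in which every layout $\pi$ satisfies
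\[
\sum_{i=1}^{L}\frac{\val_{2^i}(\pi)}{\opt_{2^i}}\le 96 .
\]
Hence every layout, and every distribution over layouts, has ratio at least $(\log K)/96$ for some window $k\le K$.
\end{theorem}

\begin{proof}
Let $|V|=n=64K^6$, and write $x_+=\max\{x,0\}$.

\begin{claim}\label{claim:sparse}
There are partitions $P_1,\dots,P_L$ of $V$, where the parts of $P_j$ have size $2^j$, such that every set $S$ of $2K$ vertices satisfies
\[
\sum_{j=1}^L\sum_{C\in P_j}(|C\cap S|-1)_+\le 4K .
\]
\end{claim}

Choose the partitions independently and uniformly. Fix $S$, and for each $j$ reveal the parts of the vertices of $S$ one at a time. There are $2KL$ steps. The sum counts the steps at which a vertex lands in a part that already holds a vertex of $S$. Whatever the history, this has probability at most $2K\cdot K/(n-2K)\le 4K^2/n$. So the probability that some $S$ violates the bound is at most
\[
n^{2K}\binom{2KL}{4K}\left(\frac{4K^2}{n}\right)^{4K}
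\le\left(\frac{2\mathrm{e}LK^2}{\sqrt n}\right)^{4K}<1 .
\]
This proves the claim.

For each $j$, put weight $2^{-j/2}$ on every pair inside a part of $P_j$. Weights put on the same pair are added. Laying out the parts of $P_i$ one after another gives
\[
\opt_{2^i}\ge \tfrac12 n(2^i-1)2^{-i/2}\ge \tfrac14 n2^{i/2}.
\]

Now fix $\pi$. Consider the fewer than $n/K$ sets $S$ that occupy positions $tK+1,\dots,(t+2)K$ for an integer $t$. Every edge of length at most $K$ lies inside one of them. For $C\in P_j$, each vertex of $C\cap S$ has at most $2^{\min\{i,j\}}$ later vertices of $C\cap S$ within distance $2^i$, and the last one has none. So the weight that $P_j$ puts inside $C\cap S$ contributes to $\val_{2^i}(\pi)/\opt_{2^i}$ at most
\[
\frac{(|C\cap S|-1)_+\,2^{\min\{i,j\}-j/2}}{n2^{i/2}/4}
=\frac4n\,(|C\cap S|-1)_+\,2^{-|i-j|/2}.
\]
We have $\sum_i2^{-|i-j|/2}<6$. Summing over $i$, $j$, $C$ and $S$, and using Claim~\ref{claim:sparse}, we get at most $\frac4n\cdot6\cdot4K\cdot\frac nK=96$. The last statement of the theorem follows by averaging.
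\end{proof}

\subsection{Trees}

The obstacle on trees is different. A small window forces some children of the root to be close together. The layout may choose which ones, but for each choice there is a larger window that needs exactly those children to be far apart.

\begin{theorem}\label{thm:tree-lower}
For every sufficiently large $K$ there is a weighted tree of depth two in which every layout has ratio $\Omega(\log\log K/\log\log\log K)$ for some window $k\le K$.
\end{theorem}

\begin{proof}
Let $R\ge2$ be an integer, let $N=\binom{R^2}{R}$, and set $k_j=R^{4j+2}$ for $0\le j\le N$. The root has $R^2$ children, joined to it by edges of weight $1$. These edges form class $0$. Let $H_1,\dots,H_N$ be all the sets of $R$ children. For each $j\ge1$, attach $k_j$ new leaves to every vertex of $H_j$ by edges of weight $R^{-2j}$. These edges form class $j$, and their total weight is $R^{2j+3}$.

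Class $j$ consists of disjoint stars with $k_j$ leaves each. Therefore
\[
\opt_{k_0}\ge R^2,\qquad \opt_{k_j}\ge R^{2j+3}\quad(j\ge1).
\]
A vertex meets at most $2k$ edges of length at most $k$. So in any layout, the classes above $j$ contribute to $\val_{k_j}$ at most
\[
2k_jR\sum_{i>j}R^{-2i}\le 3R^{2j+1}.
\]

Fix a layout $\pi$. If fewer than $R$ children are within distance $k_0$ of the root, then $\val_{k_0}(\pi)\le R+3R$. The ratio for window $k_0$ is then at least $R/4$.

Otherwise some $H_j$ lies entirely within distance $k_0$ of the root. An edge of class $j$ and length at most $k_j$ then has its leaf within distance $k_0+k_j$ of the root. There are at most $2(k_0+k_j)\le3k_j$ such leaves, so class $j$ contributes at most $3R^{2j+2}$ to $\val_{k_j}(\pi)$. The classes below $j$ have total weight at most $2R^{2j+1}$. Hence
\[
\val_{k_j}(\pi)\le3R^{2j+2}+5R^{2j+1}\le 6R^{2j+2},
\]
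and the ratio for window $k_j$ is at least $R/6$.

Since $N\le R^{2R}$, we have $\log\log k_N=O(R\log R)$. Taking the largest $R$ with $k_N\le K$ completes the proof.
\end{proof}

\section{Reduction to a few windows}

A \emph{clustering} is a partition of $V$. The weight of a vertex set is the weight of the edges inside it, and the weight of a clustering is the sum of the weights of its clusters.

\begin{lemma}\label{lem:cluster}
Let $s$ and $k$ be powers of two with $2\le s\le2k$. There is a clustering with clusters of size at most $s$ and weight at least $\frac{s}{8k}\opt_k$. Consequently, $\opt_{2k}\le16\,\opt_k$ for every power of two $k$.
\end{lemma}

\begin{proof}
Cut an optimal layout either after all even multiples of $k$ or after all odd multiples of $k$. An edge of length at most $k$ is cut by at most one of these choices. So one choice gives intervals of size at most $2k$ and total weight at least $\opt_k/2$.

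Split each interval into $q=4k/s$ groups of size at most $s/2$. Since $q$ is even, the pairs of groups can be divided into $q-1$ perfect matchings. Merging groups along the best matching keeps at least a $1/q$ fraction of the weight of the interval.

For the consequence, apply this to window $2k$ with $s=\max\{2,k\}$, and lay out the clusters one after another.
\end{proof}

The \emph{linear discount} $\lambda_k$ has $\lambda_k(1)=1$ and $\lambda_k(i)=(1-i/k)_+$ for $i\ge2$.

\begin{corollary}
Up to constant factors, the ratios in Theorems~\ref{thm:general-lower} and~\ref{thm:tree-lower} are forced by the linear discounts $\lambda_k$ with $k\le K$.
\end{corollary}

\begin{proof}
Let $k\ge2$, and let $k'$ be the largest power of two that is at most $k/2$. Then $\val_{\lambda_k}(\pi)\le\val_k(\pi)$, while $\opt_{\lambda_k}\ge\opt_{k'}/2\ge\opt_{4k'}/512\ge\opt_k/512$.
\end{proof}

Let $e^*$ be a heaviest edge and $w^*$ its weight. Given $K$ and a number $T\ge w^*$, we define a sequence of windows. Let $k_1$ be the smallest power of two with $\opt_{k_1}>T$. Let $k_{j+1}$ be the smallest power of two with $\opt_{k_{j+1}}>2\,\opt_{k_j}$. We keep the terms $k_1<\dots<k_L$ that exist and are at most $K$, and call their indices \emph{levels}. Writing $W_j=\opt_{k_j}$, we have
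\[
W_j\ge2^{j-1}T,\qquad j\le 1+\log k_j,\qquad \sum_{i\le j}k_i\le2k_j .
\]

\begin{lemma}\label{lem:levels}
Suppose that $e^*$ has length $1$ in $\pi$, and that $\val_{k_j}(\pi)\ge W_j/r_j$ for every level $j$. Then for every $k\le K$, the ratio of $\pi$ for window $k$ is at most $16T/w^*$, or at most $32r_j$ for some $j$ with $k_j\le k$.
\end{lemma}

\begin{proof}
Let $k'$ be the largest power of two that is at most $k$. Then $\opt_k\le16\,\opt_{k'}$. If no level has $k_j\le k'$, then $\opt_{k'}\le T$, while $\val_k(\pi)\ge w^*$. Otherwise the last such level has $\opt_{k'}\le2W_j$, while $\val_k(\pi)\ge W_j/r_j$.
\end{proof}

We use three standard inequalities~\cite{BLM} for a function $Z$ of independent random variables indexed by $u$.
\begin{itemize}
\item \emph{Chernoff.} If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le\mu<x$, then $\Pr[Z\ge x]\le(\mathrm e\mu/x)^x$.
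\item \emph{Efron--Stein.} If each $Z_u$ is a function of the variables other than $u$, then $\operatorname{Var}Z\le\sum_u\mathbb E(Z-Z_u)^2$.
\item \emph{McDiarmid.} If changing variable $u$ changes $Z$ by at most $c_u$, then $\Pr[Z\le\mathbb EZ-t]\le\exp(-2t^2/\sum_uc_u^2)$ for $t>0$.
\end{itemize}

\section{Oblivious layouts for special graph classes}

A graph is \emph{$d$-degenerate} if it has an acyclic orientation with out-degrees at most $d$. We show that Theorem~\ref{thm:tree-lower} is tight for all such graphs.

\begin{theorem}\label{thm:degenerate}
For every fixed $d$, the price of obliviousness of $d$-degenerate graphs is $O(\log\log K/\log\log\log K)$.
\end{theorem}

\begin{proof}
Fix the orientation. Choose an integer $R\ge2$ such that
\begin{align}
2d(6+\log R)/R&\le1/4,\label{eq:low}\\
(1+\log K)(2\mathrm ed/R)^{R/2}&\le1/4.\label{eq:high}
\end{align}
For fixed $d$, some $R=O(\log\log K/\log\log\log K)$ works. Note that~\eqref{eq:low} implies $R\ge48d$. Define the levels with $T=2^{20}Rw^*$. By Lemma~\ref{lem:levels}, it suffices to find a layout in which $e^*$ has length $1$ and $\val_{k_j}=\Omega(W_j/R)$ for all $j$.

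Call level $j$ \emph{low} if $k_j<32R$, and \emph{high} otherwise. Put $b_j=\lceil k_j/(32R)\rceil$. We build an edge set $E_j$, starting from the edges of length at most $k_j$ in an optimal layout for window $k_j$. Each vertex meets at most $2k_j$ of these. We thin them in three steps.
\begin{enumerate}
\item If $j$ is low, delete the edges that touch an endpoint of $e^*$. This loses weight at most $128Rw^*\le W_j/2$.
\item Keep at least a quarter of the weight in such a way that no vertex is both a head and a tail. The edges directed from one side of a random bipartition to the other achieve this in expectation.
\item At each head keep the $Rb_j$ heaviest edges, or all of them if there are fewer. As $Rb_j\ge k_j/32$, this keeps at least $1/64$ of the weight.
\end{enumerate}
Thus $w(E_j)\ge W_j/512$. Divide the edges of $E_j$ at each head into at most $b_j$ \emph{groups} of at most $R$ edges. If $j$ is high, let $H_j$ be the set of heads that receive weight more than $w(E_j)/R$ in $E_j$, so that $|H_j|\le R-1$. If $j$ is low, let $H_j=\emptyset$.

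One random experiment serves all levels. Each vertex independently \emph{picks} at most one of its out-edges in $G$, each with probability $1/R$. A vertex that picks nothing is \emph{idle}. A head of $E_j$ is \emph{usable} at level $j$ if it is idle or belongs to $H_j$. From every group of $E_j$ with a usable head, take the heaviest picked edge, if there is one. Call the resulting set $Y_j$.

\begin{claim}\label{claim:weight}
With probability at least $1/4$, we have $w(Y_j)\ge w(E_j)/(12R)$ for all $j$.
\end{claim}

We first bound the probability that unusable heads receive more than half of $w(E_j)$. A vertex fails to be idle with probability at most $d/R$. For a low level, Markov's inequality gives the bound $2d/R$, and there are at most $6+\log R$ low levels. For a high level, measure weight in units of $w(E_j)/R$. The weight at unusable heads is then a sum of independent $[0,1]$-valued variables with mean at most $d$. Chernoff's inequality gives the bound $(2\mathrm ed/R)^{R/2}$. By~\eqref{eq:low} and~\eqref{eq:high}, these probabilities add up to at most $1/2$.

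Now fix $j$, and condition on choices of the heads of $E_j$ for which the usable heads receive at least half of $w(E_j)$. By step 2, the choices of the tails are unaffected. The edges of a group have distinct tails. So each is the only picked edge of its group with probability at least $\frac1R(1-\frac1R)^{R-1}\ge\frac1{3R}$. Hence $\mathbb E\,w(Y_j)\ge w(E_j)/(6R)$.

Making a tail idle lowers $w(Y_j)$ by at most $w(e)$ if it had picked $e\in E_j$, and otherwise changes nothing. The Efron--Stein inequality gives
\[
\operatorname{Var}w(Y_j)\le\sum_{e\in E_j}w(e)^2/R\le w^*w(E_j)/R .
\]
By Chebyshev's inequality, $w(Y_j)<w(E_j)/(12R)$ has probability at most $144Rw^*/w(E_j)\le2^{-j}/4$. These probabilities add up to at most $1/4$, which proves the claim.

Let $F_j=\{e^*\}\cup Y_1\cup\dots\cup Y_j$, and set $k_0=1$.

\begin{claim}\label{claim:size}
For $0\le j\le L$, every component of $(V,F_j)$ has at most $k_j+1$ vertices.
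\end{claim}

The case $j=0$ is clear. Consider the graph of all picked edges. A component of it with $m$ vertices has at least $m-1$ edges, picked by distinct vertices. So it has at most one idle vertex.

If $j$ is low, then $e^*$ is a component of $F_j$ by itself. Every other component has at most one idle vertex, and hence at most one edge from each $Y_i$ with $i\le j$. It therefore has at most $j\le k_j$ edges.

If $j$ is high, a component of $F_j$ has at most two idle vertices, since only $e^*$ can be unpicked. It contains at most $(2+|H_i|)b_i$ edges of $Y_i$. This bound is $2$ when $i$ is low, and at most $(R+1)k_i/(16R)\le k_i/8$ when $i$ is high. So the component has at most $1+2j+k_j/4\le k_j$ edges. This proves the claim.

The components of $F_0\subseteq F_1\subseteq\dots\subseteq F_L$ form a laminar family, so some layout makes all of them contiguous. In that layout every edge of $F_j$ has length at most $k_j$. Claim~\ref{claim:weight} completes the proof.
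\end{proof}

Let $B_a$ be the tree whose root has $a$ children, each of which has $a$ children. These trees are the only obstacle to a constant ratio.

\begin{theorem}\label{thm:constant}
For every fixed $a$, the price of obliviousness of the graphs with no subgraph $B_a$ is bounded independently of $K$.
\end{theorem}

\begin{proof}
Call a vertex \emph{big} if its degree is at least $\Delta=a^2+a+1$. No vertex has $a$ big neighbors, since otherwise we could embed $B_a$ greedily. Call an edge \emph{mixed} if exactly one of its endpoints is big. The other edges form a graph of maximum degree at most $\Delta$. That graph has a matching $M$ with at least $1/(2\Delta)$ of its weight.

Let $G_0$ consist of $M$ and the mixed edges. Since $\opt_k(G_0)\ge w(M)$, we have $\opt_k(G)\le(2\Delta+1)\opt_k(G_0)$ for all $k$. So it suffices to lay out $G_0$. Orient each mixed edge toward its big endpoint, and orient $M$ arbitrarily. Out-degrees are at most $a$.

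Run the construction of Theorem~\ref{thm:degenerate} on $G_0$ with $d=a$ and two changes. We let $R$ be a constant that satisfies~\eqref{eq:low}, and we set $H_j=V$ for the high levels. All heads of high levels are now usable, so Claim~\ref{claim:weight} holds without~\eqref{eq:high}. Only the high case of Claim~\ref{claim:size} needs a new proof.

A big vertex is either idle or picks its edge of $M$. In the second case the head of that edge is big and has no out-edge, so it is idle. Thus a component of the picked graph has at most two big vertices: its idle vertex and the partner of that vertex in $M$. A component of $F_j$ therefore has at most four big vertices, and $x\le1+4\sum_{i\le j}b_i$ edges outside $M$. Contracting its edges of $M$ leaves at most $x+1$ vertices. So its number of vertices is at most
\[
2(x+1)\le4+8j+k_j/(2R)\le k_j,
\]
where we used $j\le1+\log k_j$ and $k_j\ge32R\ge1536$.
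\end{proof}

If the guarantee is needed only in expectation, the dependence on $K$ disappears.

\begin{theorem}\label{thm:random}
Every weighted $d$-degenerate graph has a distribution over layouts with ratio at most $2d$ for all discount functions. For trees, the resulting ratio $2$ cannot be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Split the edges into $d$ forests, and split each forest into two star forests by parity of depth. Given a star forest, lay out each star contiguously, placing its leaves alternately to the left and right of the center in order of decreasing weight. For every $k$, the $2k$ heaviest edges of each star get length at most $k$, which is optimal for that star forest. These $2d$ optima add up to at least $\opt_k$, so a uniformly random one of the $2d$ layouts has ratio at most $2d$.

For the lower bound, join a root to $s$ children by edges of weight $1$. Join each child to $s^4$ leaves by edges of weight $s^{-2}$. Then $\opt_s\ge s$ and $\opt_{s^4}\ge s^3$. If $x$ children are within distance $s$ of the root, counting as in Theorem~\ref{thm:tree-lower} gives
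\[
\val_s\le x+2,\qquad \val_{s^4}\le s+(s-x)s^2+2(s^4+s)s^{-2}.
\]
Hence $\val_s/\opt_s+\val_{s^4}/\opt_{s^4}\le1+O(1/s)$ for every layout, and so also in expectation.
\end{proof}

\section{Oblivious layouts for general graphs}

Optimizing for a random power of two gives ratio $O(\log K)$ in expectation. The previous sections show that such a guarantee need not carry over to a single layout. Dividing the vertices at random among $L$ levels does not suffice either, since each level keeps only a $1/L^2$ fraction of its expected weight. Instead, the levels whose weight is concentrated will share a prefix of the layout, and the other levels will compete for whole clusters.

\begin{theorem}\label{thm:general-upper}
Let $\rho:\{1,2,\dots\}\to[1,\infty]$ be non-decreasing with $\sum_{i\ge0}1/\rho(2^i)\le1$. Every weighted graph has a layout whose ratio is $O(\rho(k))$ for every window $k$. The implied constant is absolute.
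\end{theorem}

\begin{proof}
Windows above $n$ are equivalent to window $n$. Define the levels with $K=n$ and $T=2^{36}w^*$, and set
\[
\epsilon=2^{-20},\qquad p_j=\frac1{2\rho(2^{j-1})}+\frac1{4j^2}.
\]
The $p_j$ are non-increasing and sum to at most $1$, so $jp_j\le1$. Also $p_j\ge1/(2\rho(k_j))$. By Lemma~\ref{lem:levels}, it suffices to find a layout in which $e^*$ has length $1$ and $\val_{k_j}=\Omega(p_jW_j)$ for all $j$.

Lemma~\ref{lem:cluster} gives a clustering $P_j$ with clusters of size at most $s_j=\max\{2,k_j/8\}$ and weight $U_j\ge W_j/64$. Let $\tau_j=\epsilon p_jU_j$. We will achieve $\val_{k_j}\ge\tau_j/8$. Our choice of $T$ gives $\tau_j\ge128\cdot2^jw^*/j^2$, and hence
\begin{equation}\label{eq:tau}
\sum_j w^*/\tau_j<1/16 .
\end{equation}

\paragraph{Three types of levels.}
The \emph{degree} of a vertex at level $j$ is the weight of its edges inside its cluster of $P_j$. A cluster of $P_j$ is \emph{heavy} if its weight is at least $\tau_j$.
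\begin{itemize}
\item Level $j$ is a \emph{star} level if some vertex has degree at least $\tau_j$. We fix such a vertex $h_j$.
\item Level $j$ is \emph{dense} if it is not a star level and its heavy clusters have total weight at least $U_j/2$. We let $Q_j$ be the family of heavy clusters.
\item Otherwise level $j$ is \emph{scattered}. We obtain $Q_j$ from the clusters that are not heavy by deleting the endpoints of $e^*$ and the vertices $h_i$ of all star levels $i<j$.
\end{itemize}
The deletion loses weight at most $(j+1)\tau_j\le2\epsilon U_j$. So for dense and scattered levels, the total weight $A_j$ of the sets in $Q_j$ is at least $U_j/4$.

\begin{claim}\label{claim:color}
There is a partition of $V$ into sets $X_0,X_1,X_2,\dots$ with two properties.
\begin{enumerate}
\item[(a)] For each star level $j$, the edges from $h_j$ to the vertices of $X_0$ in its cluster have weight at least $\tau_j/4$.
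\item[(b)] For each other level $j$, and each $c\ge0$ with $p_j\le256^{1-c}$, the sets $C\cap X_c$ with $C\in Q_j$ have total weight at least $4^{-c}A_j/8$.
\end{enumerate}
\end{claim}

Put each vertex in $X_c$ with probability $\alpha_c=2^{-c-1}$, independently of the other vertices. For (a), let $D\ge\tau_j$ be the degree of $h_j$. The weight in question has mean $D/2$ and variance at most $w^*D/4$. By Chebyshev's inequality, it is below $D/4$ with probability at most $4w^*/\tau_j$. By~\eqref{eq:tau}, these probabilities add up to less than $1/4$.

For (b), the weight in question has mean $\alpha_c^2A_j$, which is twice the required amount. A vertex affects it by at most the weight of its edges inside its set of $Q_j$. These weights are each below $\tau_j$ and sum to $2A_j$, so their squares sum to at most $2\tau_jA_j$. By McDiarmid's inequality and $\mathrm e^{-x}\le x^{-2}$, the failure probability is at most
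\[
\exp\left(-\frac{\alpha_c^4A_j}{4\tau_j}\right)
\le\exp\left(-\frac{16^{-c-2}}{\epsilon p_j}\right)
\le256^{c+2}\epsilon^2p_j^2 .
\]
The sum over all $c$ with $256^c\le256/p_j$ is at most $2^{25}\epsilon^2p_j=2^{-15}p_j$. A union bound over $j$ proves the claim.

\paragraph{Serving the scattered levels.}
Fix a partition as in Claim~\ref{claim:color}.

\begin{claim}\label{claim:pieces}
Each scattered level $j$ can be given a family of \emph{pieces} of total weight at least $\tau_j/2$, where each piece is a subset of a member of $Q_j$. The pieces of all levels are pairwise disjoint and avoid $X_0$.
\end{claim}

We work in rounds $c=1,2,\dots$, and round $c$ uses only vertices of $X_c$. Let $J_c$ be the set of scattered levels not served before round $c$. We maintain the invariant
\[
\sum_{j\in J_c}p_j\le256^{1-c},
\]
which holds for $c=1$.

Let $j\in J_c$. By the invariant, property (b) applies. So the sets $C\cap X_c$ with $C\in Q_j$ have total weight at least $x_j\tau_j$, where
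\[
x_j=\frac{4^{-c}}{32\epsilon p_j}\ge\frac1{128\epsilon}\ge2 .
\]
Each of these sets has weight below $\tau_j$. Collect them greedily into disjoint \emph{bundles} of total weight in $[\tau_j,2\tau_j)$, leaving out weight less than $\tau_j$. There are at least $(x_j-1)/2\ge x_j/4$ bundles.

Each level of $J_c$ independently chooses one of its bundles uniformly at random. A vertex that lies in two or more chosen bundles is deleted from all of them. A level is served if its chosen bundle keeps at least half of its weight. In that case the sets of the bundle, after the deletions, become its pieces.

Condition on the choice of level $j$. The probability that a given vertex lies in the bundle chosen by another level is at most
\[
\sum_{i\in J_c}\frac4{x_i}\le128\epsilon\cdot4^c\cdot256^{1-c}\le2^{-11}.
\]
So each edge is lost with probability at most $2^{-10}$. By Markov's inequality, level $j$ remains unserved with probability at most $2^{-9}$. Hence some outcome satisfies the invariant for $c+1$. There are finitely many levels and every $p_j$ is positive, so $J_c$ is eventually empty. This proves the claim.

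\paragraph{The layout.}
For a star level $j$, let $Z_j$ be the intersection of $X_0$ with the cluster of $h_j$. For a dense level $j$, property (b) with $c=0$ shows that some heavy cluster $C$ keeps at least $1/8$ of its weight in $X_0$. Let $Z_j=C\cap X_0$, which has weight at least $\tau_j/8$. In both cases $P_j$ has a cluster of weight at least $\tau_j>w^*$. This forces $s_j>2$, and so $s_j=k_j/8$.

Begin the layout with the endpoints of $e^*$. Go through the star and dense levels $j$ in increasing order, skipping any vertex that is already placed:
\begin{itemize}
\item Append $Z_j$.
\item If $j$ is a star level, append the piece that contains $h_j$. If there is no such piece, append $h_j$ alone.
\end{itemize}
Then append the remaining pieces one after another, and finally the remaining vertices.

The pieces avoid $X_0$ and the endpoints of $e^*$, so each piece is placed contiguously. A piece of level $j$ has at most $s_j\le k_j+1$ vertices. Hence $\val_{k_j}\ge\tau_j/2$ for every scattered level $j$.

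A piece that contains $h_i$ belongs to a level below $i$, because $h_i$ was deleted at all later scattered levels. So the step for level $i$ appends at most $2s_i=k_i/4$ vertices. After the step for a star or dense level $j$, the layout has at most
\[
2+\sum_{i\le j}k_i/4\le2+k_j/2\le k_j
\]
vertices. This prefix contains $Z_j$, and it contains $h_j$ if $j$ is a star level. Therefore $\val_{k_j}\ge\tau_j/8$, as required.
\end{proof}

\begin{corollary}
Let $\rho\ge1$ be non-decreasing and real-valued. The following are equivalent:
\begin{enumerate}
\item There is a constant $C$ such that every weighted graph has a layout with ratio at most $C\rho(k)$ for every window $k$.
\item The series $\sum_i1/\rho(2^i)$ converges.
\end{enumerate}
\end{corollary}

\begin{proof}
If the first statement holds, Theorem~\ref{thm:general-lower} gives $\sum_{i=1}^L1/\rho(2^i)\le96C$ for all $L$. For the converse, apply Theorem~\ref{thm:general-upper} to a suitable multiple of $\rho$.
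\end{proof}

\begin{corollary}
The price of obliviousness of the class of all graphs is $\Theta(\log K)$. For a proper minor-closed class it is $\Theta(\log\log K/\log\log\log K)$ if the class contains all trees of depth two, and $O(1)$ otherwise.
\end{corollary}

\begin{proof}
For all graphs, the lower bound is Theorem~\ref{thm:general-lower}. The upper bound is Theorem~\ref{thm:general-upper} with $\rho(k)=1+\log K$ for $k\le K$ and $\rho(k)=\infty$ beyond.

By Mader's theorem~\cite{Mader}, the graphs of a proper minor-closed class have bounded average degree, so they are $d$-degenerate for some fixed $d$. If the class contains all trees of depth two, Theorems~\ref{thm:tree-lower} and~\ref{thm:degenerate} apply. Otherwise, being closed under subgraphs, it excludes some $B_a$ as a subgraph, and Theorem~\ref{thm:constant} applies.
\end{proof}

\section{Conclusions and open problems}

For windows up to $K$, the oblivious guarantee of~\cite{MPU} can be improved from $K+1$ to $O(\log K)$, and no further. A single layout cannot guarantee a constant ratio even on trees, although there the loss grows far too slowly to matter in practice. We leave three questions.
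\begin{enumerate}
\item What is the price of obliviousness for unweighted graphs? Both of our lower bounds use weights.
\item How does the best randomized ratio depend on the treewidth $t$? Theorem~\ref{thm:random} gives $O(t)$, and Theorem~\ref{thm:general-lower} gives $\Omega(\log t)$.
\item Which functions $\rho(k)$ can a single layout attain on trees when no bound on the window is given?
\end{enumerate}

\end{document}
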